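# The VC Dimension of Joint Clustering and Classification with Sparse Local Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the classifiers produced by Alternating Clustering and Classification (ACC), which sends each sample to one of $L$ clusters and applies a sparse linear classifier belonging to that cluster. The known bound on their VC dimension is linear in the number $D$ of features and makes no use of sparsity. We determine the VC dimension of the sparse class, including its leading constant, allowing each cluster its own number of features. For example, let clustering use all features and let each classifier select at most $Q\ge4$ of them. Then the VC dimension is $(1+o(1))L\big(Q\log_2(D/Q)+(\lfloor Q/2\rfloor-1)\log_2L\big)$ as $D/Q\to\infty$, uniformly in $L$ and $Q$. The lower bound is attained by classifiers that ACC actually returns. We also obtain an out-of-sample guarantee that adapts to the sparsity found in training.

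## 1 Introduction

Patients are hospitalized for different reasons, and each reason tends to show in only a few entries of a health record. Dai et al. [1] designed ACC for data of this kind. It divides the positive class into clusters and separates each of them from the entire negative class with a sparse Support Vector Machine (SVM). The features selected for a cluster then explain its predictions.

The analysis in [1] contains two complexity bounds. One, [1, Thm. 4.1], uses sparsity, but concerns a single cluster whose members are known. The other, [1, Thm. 4.3], bounds the VC dimension of the complete classifier. It is linear in $D$ and more than quadratic in $L$, however few features are selected. The authors remark that sparsity should make the true value smaller.

We find this value to first order. Selecting $q$ out of $D$ features contributes about $q\log_2(D/q)$. Learning the clusters adds a second term. If the clusters are ranked by the number of clustering features they use, the one of rank $l$, with $q\ge2$ such features, adds $(\lfloor q/2\rfloor-1)\log_2l$. The result requires the classifiers to be sparse, but the number of clusters and the numbers of selected features need not be large.

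Sec. 2 discusses earlier work and Sec. 3 defines the class. We state and interpret the results in Sec. 4 and prove them in Sec. 5. Sec. 6 concludes.

## 2 Related work

Earlier bounds treat either sparsity or the combination of many classifiers. A single $Q$-sparse linear classifier has VC dimension $\Theta(Q\log(eD/Q))$; see [3, 4]. The lower bound stores labels in the binary indices of the selected features, an idea found in Littlestone [3] which we also use. For ACC, the journal treatment [2] still has a bound linear in $D$.

Unions of $L$ halfspaces in $\mathbb R^d$ have VC dimension $O(dL\log L)$ [5]. Csikós, Mustafa and Kupavskii [6] showed that this order is attained for $d\ge4$, and Anthony [7] obtained the same order for nearest-prototype rules. These results, together with sign-pattern counting and a union bound over supports, give the order $LQ\log(DL/Q)$ for the example in the abstract. They do not give the leading constant or the dependence on unequal sparsity levels.

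Closest to our lower bound is [6], which builds on the digit constructions of Pach and Tardos [8] and of Kupavskii, Mustafa and Pach [9]. From this work we take the use of boxes defined by digit prefixes, and the exponential rescaling that turns boxes into halfspaces. In dimension four, their construction shatters about $\frac12L\log_2L$ points. Our main new step, Lemma 5.3, uses the freedom to select features to reach the optimal rate. Our upper bound applies the random sampling method of Clarkson and Shor [10], both to single clusters and in the joint parameter space of many clusters.

## 3 Problem definition

We keep the notation of [1]. Logarithms are in base 2 and prime denotes transpose. Let $\mathcal C\subseteq\{1,\dots,D\}$ be the set of clustering features, with $D_{\mathcal C}=|\mathcal C|\ge2$, and let $D_{\mathcal O}=D-D_{\mathcal C}$. Cluster $l$ has a classifier $(\boldsymbol\beta^l,\beta_0^l)$, and its *score* at $\mathbf x$ is $\mathbf x_{\mathcal C}'\boldsymbol\beta^l_{\mathcal C}$. The sample goes to the cluster $l^*$ of highest score and is labeled positive if and only if
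$$\mathbf x'\boldsymbol\beta^{l^*}+\beta_0^{l^*}\ge0 .$$
No tie rule is specified in [1]. We prefer the lexicographically larger $\boldsymbol\beta^l_{\mathcal C}$, and then the smaller index.

ACC alternates between two steps. Given an assignment $l(i)$ of the positive training samples, each cluster $l$ solves
$$\min_{\|\boldsymbol\beta\|_1\le T^l,\ \beta_0}\ \tfrac12\|\boldsymbol\beta\|^2+\lambda^+\!\!\sum_{i:l(i)=l}(1-\boldsymbol\beta'\mathbf x_i^+-\beta_0)_++\lambda^-\sum_j(1+\boldsymbol\beta'\mathbf x_j^-+\beta_0)_+ .\tag{1}$$
Each positive sample then moves to its highest-scoring cluster, unless this lowers its classifier value. ACC stops when no sample moves or the total objective fails to decrease.

A *profile* consists of integers $q_1\ge\dots\ge q_L\ge2$ and $r_1,\dots,r_L\ge0$, with $q_l\le D_{\mathcal C}$ and $r_l\le D_{\mathcal O}$. Let $\mathcal H_{\mathbf q,\mathbf r}$ be the class of the above classifiers in which $\boldsymbol\beta^l$ has at most $q_l$ non-zero elements in $\mathcal C$ and at most $r_l$ outside $\mathcal C$. Thus $q_l+r_l$ plays the role of $Q^l$ in [1]. Put $W=\sum_l(q_l+r_l)$ and
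$$V=\sum_{l=1}^L\left(q_l\log\frac{D_{\mathcal C}}{q_l}+r_l\log\frac{D_{\mathcal O}}{r_l}+\Big(\Big\lfloor\frac{q_l}2\Big\rfloor-1\Big)\log l\right),\tag{2}$$
where the middle term is zero if $r_l=0$. We call the first two terms the *selection terms* and the third the *clustering term*.

## 4 VC dimension and sample complexity

Our main result identifies $V$ as the VC dimension of the sparse class, to first order.

**Theorem 4.1** *For every $\epsilon\in(0,1)$ there are $K$ and $K'$, depending only on $\epsilon$, such that every profile with $q_l\le D_{\mathcal C}/K$ and $r_l\le D_{\mathcal O}/K$ for all $l$ satisfies*
$$(1-\epsilon)V\ \le\ \operatorname{VC}(\mathcal H_{\mathbf q,\mathbf r})\ \le\ (1+\epsilon)V+K'L\log\log(4L).$$

Let the largest fraction of selected features tend to zero. Since $V\ge L\log D_{\mathcal C}$, the last term is $o(V)$ whenever $\log L\le D_{\mathcal C}^{\,o(1)}$. This includes fixed $L$ and every $L$ polynomial in $D_{\mathcal C}$. If all $q_l\ge4$, then $V\ge L\log D_{\mathcal C}+\log L!$, and the last term is $o(V)$ with no restriction on $L$. In both cases the VC dimension is $(1+o(1))V$. The formula in the abstract is the case $D_{\mathcal C}=D$, $q_l=Q$, $r_l=0$.

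Thm. 4.1 shows that clusters with two or three clustering features contribute, to first order, only through feature selection. Each further pair of clustering features adds the logarithm of the cluster's rank. A few complex clusters therefore do not pay a factor $\log L$ for the presence of many simple ones.

The class in [1] consists of the functions produced by the algorithm, which could be fewer than those with admissible parameters. This restriction does not change the answer.

**Theorem 4.2** *Fix any positive $\lambda^+,\lambda^-,T^1,\dots,T^L$. The lower bound of Thm. 4.1 holds for the subclass of $\mathcal H_{\mathbf q,\mathbf r}$ that ACC returns, with zero hinge loss, from some training set and initial assignment.*

In practice the profile is known only after training. For a classifier $f$, form its profile by counting non-zero weights, raising any $q_l<2$ to $2$, and sorting the clusters. Let $\widetilde V(f)=V+W+L\log\log(4L)$ for this profile. Let $R(f)$ be the test error of $f$, and $R_N(f)$ its error on $N$ i.i.d. labeled samples.

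**Theorem 4.3** *There is an absolute constant $\kappa$ such that, for any distribution and any $\delta\in(0,1)$, with probability at least $1-\delta$ every classifier $f$ with $L$ clusters satisfies*
$$|R(f)-R_N(f)|\le\kappa\sqrt{\frac{\widetilde V(f)+\log(1/\delta)}{N}} .$$
*Conversely, let a profile satisfy the hypothesis of Thm. 4.1 for $\epsilon=1/2$, and let $\alpha,\delta\in(0,1/64)$. Any algorithm that, for every distribution, comes within $\alpha$ of the best test error in $\mathcal H_{\mathbf q,\mathbf r}$ with probability $1-\delta$ needs $\Omega(V/\alpha^2)$ samples.*

Unlike [1, Thm. 4.1], this guarantee covers the estimation of the clusters and contains no factor $\log N$. Its second part shows that the clustering term cannot be avoided by changing the algorithm.

## 5 Proofs

We use four standard facts.

* **(F1)** $N$ linear forms in at most $d$ variables take at most $(2e(1+N/d))^d$ sign vectors in $\{-,0,+\}^N$ [11]. This expression is increasing in real $d>0$.
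* **(F2)** A class of VC dimension at most $d\le n$ induces at most $(en/d)^d$ labelings of $n$ points [12].
* **(F3)** A $d$-dimensional polytope with at most $N$ facets has at most $2\binom N{\lfloor d/2\rfloor}$ vertices, by the Upper Bound Theorem [13].
* **(F4)** The signs of all square minors of a real matrix determine the set of sign vectors of its column space [14].

### The upper bound in Theorem 4.1

We begin with a form of the Clarkson–Shor bound that is uniform in the dimension.

**Lemma 5.1** *Let $N,M\ge w\ge2$. A list of at most $N$ linear forms on $\mathbb R^w$ takes at most*
$$(8M/w)^w\binom N{\lfloor (w-1)/2\rfloor}$$
*sign vectors that have no zero entry and at most $M$ positive entries.*

*Proof.* The claim is trivial with fewer than $w$ forms. Otherwise perturb the forms so that any $w$ are independent. A small perturbation destroys no sign vector without zeros. Each cell to be counted now has an extreme ray, on which exactly $w-1$ forms vanish and at most $M$ are positive. Each such ray borders $2^{w-1}$ cells.

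Select each form independently with probability $\theta=w/(2M)\le1/2$. Say that a ray is *captured* if all its vanishing forms and none of its positive forms are selected. This has probability at least $\theta^w(1-\theta)^M\ge\theta^w4^{-\theta M}=(w/4M)^w$.

If fewer than $w$ forms are selected, at most two rays are captured. Otherwise the captured rays are extreme rays of the pointed cone on which all selected forms are non-positive, and we apply (F3) to a cross-section. In both cases at most $2\binom N{\lfloor(w-1)/2\rfloor}$ rays are captured. Taking expectations bounds the number of rays, and multiplying by $2^{w-1}$ proves the lemma. ∎

Suppose that $\mathbf x_1,\dots,\mathbf x_n$ are shattered, and fix one classifier for each labeling. Raise the intercepts slightly so that no classifier value is zero. Then add $(t,t^2,\dots,t^{D_{\mathcal C}})$ to the clustering features of every point, with $t>0$ small. By the tie rule, all assignments and labels are preserved, and distinct vectors $\boldsymbol\beta^l_{\mathcal C}$ now have distinct scores. Among clusters with the same $\boldsymbol\beta^l_{\mathcal C}$, delete all but the first. Thus every labeling is realized by a subset of the clusters whose scores are distinct at every point.

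Let $A$ be a set of cluster indices. Give any subset of $A$ admissible weights with distinct scores at every point, and partition the points according to the winner. Tag the part won by $l$ with a set $S_l\subseteq\mathcal C$ of size $q_l$ containing the support of $\boldsymbol\beta^l_{\mathcal C}$. Then forget the index $l$. We call the resulting collection of nonempty tagged parts a *configuration*; the empty subset gives the empty configuration. Let $Z(A)$ be the number of configurations, and put
$$q(A)=\sum_{l\in A}q_l,\qquad F(A)=\sum_{l\in A}\log\binom{D_{\mathcal C}}{q_l}.$$

Given configurations for disjoint sets $A$ and $A'$, one comparison at each point determines the configuration of their union. These comparisons are linear in at most $w=q(A\cup A')$ variables. If $w<n$, (F1) gives
$$\log Z(A\cup A')\le\log Z(A)+\log Z(A')+O\big(w\log(en/w)\big).\tag{3}$$

**Lemma 5.2** *Let $m=|A|\ge1$, $w=q(A)<n$, $\tau=\log(2m)$ and $E=w\log(e\tau n/w)$. Then*

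*(a) $\log Z(A)\le F(A)+\frac w2\log m+O(E)$;*

*(b) if $q_l=q$ for all $l\in A$, then $\log Z(A)\le F(A)+(\lfloor q/2\rfloor-1)\,m\log m+O_q(E)$.*

*Proof.* Clusters that win no point can be deleted. There are at most $2^m\le2^E$ choices for the remaining ones, and both bounds are monotone in $A$. We may therefore assume that all $m$ clusters win a point. We count the pairs formed by the sets $(S_l)_{l\in A}$ and the map from points to winners. Fix the sets, in $2^{F(A)}$ ways. All scores are then linear forms in $w$ variables.

Consider any choice of weights. Form $U\subseteq A$ by taking one cluster with smallest $q_l$, and each other cluster independently with probability $1/\tau$. Since $m\ge\tau$, we have $\mathbb E\,q(U)\le2w/\tau$. Let $\Gamma_i$ be the set of clusters that beat every member of $U$ at $\mathbf x_i$. Then $\Pr(|\Gamma_i|\ge j)\le(1-1/\tau)^j$, so $\mathbb E(|\Gamma_i|+1)^2\le2\tau^2$. By Markov's inequality, some $U$ satisfies
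$$q(U)\le 6w/\tau,\qquad\sum_i(|\Gamma_i|+1)^2\le M:=6n\tau^2 .$$

We describe the winners in three stages.

1. Give $U$ and the best member of $U$ at each point. This involves at most $nm^2$ forms in at most $6w/\tau$ variables. By (F1), there are $2^{O(E)}$ possibilities.
2. Give the sets $\Gamma_i$.
3. Give the best member of each nonempty $\Gamma_i$. This involves at most $M$ forms in $w$ variables, so there are $2^{O(E)}$ possibilities.

It remains to count the second stage. After the first stage, the best score $f_i$ of $U$ at $\mathbf x_i$ is a known linear form in the weights of $U$.

For (a), apply Lemma 5.1 to the at most $nm$ forms $\mathbf x_{i,\mathcal C}'\boldsymbol\beta_{\mathcal C}^l-f_i$ with $l\notin U$. None vanishes at the chosen weights and at most $M$ are positive. The number of possibilities is at most
$$(8M/w)^w(2enm/w)^{w/2}=m^{w/2}\,2^{O(E)}.$$

For (b), consider for each $l\notin U$ the $n\times(q+1)$ matrix with rows $(\mathbf x_{i,S_l}',-f_i)$. Only its last column varies, so each minor is either constant or a linear form in the weights of $U$. There are at most $m2^{q+1}(n+1)^{q+1}$ minors in all. Record their signs. By (F1), the logarithm of the number of records is $O_q((w/\tau)\log n)=O_q(E)$.

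Next record the numbers $t_l=|\{i:l\in\Gamma_i\}|$. Their sum is at most $M$, so there are at most $(e(1+M/m))^m=2^{O_q(E)}$ choices. The set $\{i:l\in\Gamma_i\}$ is the positive part of a sign vector, without zeros, of the column space of the $l$th matrix. By (F4), the record determines all such vectors. By Lemma 5.1 in dimension $q+1$, at most $(8(t_l+1))^{q+1}n^{\lfloor q/2\rfloor}$ of them have $t_l$ positive entries. Since $\prod_l(t_l+1)\le(1+M/m)^m$, the second stage has at most $m^{\lfloor q/2\rfloor m}2^{O_q(E)}$ possibilities.

Finally, in (b) the clusters are interchangeable, so each configuration arises from $m!\ge(m/e)^m$ pairs. Dividing by this number completes the proof. ∎

We now prove the upper bound. We may assume $n\ge V$ and $K\ge8$. Then $W/n\le\eta:=1/\log K\le1/3$. Below, $o(n)$ refers to $K\to\infty$ with $\epsilon$ fixed, uniformly over profiles. Put $q_0=\lceil3+3/\epsilon\rceil$.

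*Clusters with $q_l\le q_0$.* Group them by the value of $q_l$, apply Lemma 5.2(b), and merge the groups by (3). A group $A$ of size $m$ satisfies $m\log m\le\sum_{l\in A}\log l+O(m)$. Hence these clusters contribute their $F$ terms and their clustering terms, with an error
$$O_\epsilon\big(W\log(en/W)+L\log\log(4L)\big)=o(n)+O_\epsilon\big(L\log\log(4L)\big).$$

*Clusters with $q_l>q_0$.* Here $q_l/2\le(1+\epsilon)(\lfloor q_l/2\rfloor-1)$. For $j\ge0$, let $A_j$ contain those with
$$(1+\epsilon)^j\le\log(2l)<(1+\epsilon)^{j+1}.$$
For nonempty $A_j$ we have $\log(2|A_j|)<(1+\epsilon)^{j+1}$, and so
$$\frac{q(A_j)}2\log|A_j|\le(1+\epsilon)^2\sum_{l\in A_j}(\lfloor q_l/2\rfloor-1)\log l+O(q(A_j)).$$
Apply Lemma 5.2(a) to these groups and merge them in decreasing order of $j$. With $y_j=\sum_{k\ge j}q(A_k)/n$, the total error is
$$O\Big(n\sum_{j\ge0}y_j\big(j+1+\log(e/y_j)\big)\Big).\tag{4}$$
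Each of these clusters contributes at least $(q_l/4)\log(2l)$ to $V\le n$. Therefore $y_j\le\min\{\eta,\,4(1+\epsilon)^{-j}\}$. The summands in (4) increase with $y_j\in[0,1]$, so (4) is $o(n)$ by dominated convergence.

Merge the two kinds of clusters by (3), at a further cost $o(n)$. Given the resulting configuration, specify the budget $r_l$ of each part, in at most $2^{W+L}\le4^W$ ways. Then specify the selected features outside $\mathcal C$, in at most $\prod_l\binom{D_{\mathcal O}}{r_l}$ ways. With the parts and features fixed, the labelings lie in a product of affine threshold classes of total VC dimension at most $W+L\le2W$. By (F2), there are $2^{o(n)}$ of them.

All $2^n$ labelings occur. Using $\log\binom dq\le q\log(d/q)+O(q)$, we obtain
$$n\le(1+\epsilon)^2V+o(n)+O_\epsilon\big(L\log\log(4L)\big).$$
Replacing $\epsilon$ by $\epsilon/4$ and taking $K$ large proves the upper bound. ∎

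### The lower bound in Theorem 4.1

A list of $H$ permutations of $B$ symbols carries about $HB\log B$ bits. The next lemma shows that interval queries can read almost all of them.

**Lemma 5.3** *For every $\epsilon\in(0,1)$ there are integers $H,B\ge2$, a set of $H$ types, and a set $P$ of at least $(1-\epsilon)HB\log B$ items with the following property. Each item $p$ has a set $\mathcal T_p$ of types and two intervals $I_p,I_p'\subseteq\{0,\dots,B-1\}$. For every $P^+\subseteq P$ there are permutations $\sigma_h$ of $\{0,\dots,B-1\}$, one for each type $h$, such that*
$$p\in P^+\iff\sigma_h(\xi)\in I'_p\ \text{ for some }h\in\mathcal T_p\text{ and }\xi\in I_p .$$

*Proof.* Let $s$ be a large integer. The types are the pairs $(v,k)\in\{0,1\}^s\times\{1,\dots,s^4\}$, so $H=2^ss^4$. Put
$$b=s^5H,\qquad B=b(s^4+7s^3),$$
and split $\{0,\dots,B-1\}$ into $b$ consecutive blocks of equal length. A *slot* is a pair $(i,a)$ of block indices with $i\equiv a\pmod s$. A *line* is the set of slots with a given $i$ (a row) or a given $a$ (a column). Each line has $s^4H$ slots.

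For each slot $u$ and each $k$, choose an independent uniform mask $\mu(u,k)\in\{0,1\}^s$. Slot $u=(i,a)$ carries $s$ items. Their intervals $I_p$ and $I'_p$ are blocks $i$ and $a$. The type set of the $j$th item consists of all $(v,k)$ for which bit $j$ of $v\oplus\mu(u,k)$ is 1. There are $s\cdot b\cdot s^4H=sHB/(1+7/s)$ items, and $\log B=s+O(\log s)$. This gives the required size.

A set $P^+$ prescribes a word $y_u\in\{0,1\}^s$ at each slot. The *candidates* of $u$ are the $s^4$ types $(y_u\oplus\mu(u,k),k)$. A candidate belongs to the type sets of exactly the positive items of $u$. We will construct permutations under which each slot is visited by one candidate and by no other type.

*Choosing the masks.* We claim that the masks can be fixed so that, for every set $Y$ of slots in a line, every choice of their words, and every set $X$ of types,
$$\#\{(u,h)\in Y\times X:\ h\text{ is a candidate of }u\}\le s^3|Y|+s^8|X|.\tag{5}$$
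This is trivial if $|X|\ge|Y|$. Otherwise, the left side is a sum of $s^4|Y|$ independent indicators, with mean $|Y||X|2^{-s}\le s^8|X|$. By Hoeffding's inequality, (5) fails with probability at most $\exp(-2s^2|Y|)$. For $|Y|=j$ there are $2^{O(sj)}$ choices of the line, $Y$, the words and $X$. Summing over $j\ge1$ proves the claim for large $s$. Fix such masks, and now let $P^+$ be arbitrary.

*Assigning types to slots.* For one line, form a flow network with capacity $s^4-s^3$ from the source to each slot, capacity 1 from each slot to each of its candidates, and capacity $s^8$ from each type to the sink. Consider a cut with slots $Y$ and types $X$ on the source side. By (5), its capacity is at least
$$(s^4-s^3)(s^4H-|Y|)+\big(s^4|Y|-s^3|Y|-s^8|X|\big)+s^8|X|=(s^4-s^3)s^4H .$$
Hence an integral flow saturates all source edges. In other words, each slot of the line can retain $s^4-s^3$ candidates while each type is retained at most $s^8$ times.

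Do this for every line. Each slot has at least $s^4-2s^3$ candidates retained by both its row and its column. Assign it one of these uniformly at random, independently of the other slots. The expected number of uses of a type in a line is at most $s^8/(s^4-2s^3)\le s^4+3s^3$. By Chernoff's bound, the number exceeds $s^4+4s^3$ with probability $e^{-\Omega(s^2)}$. There are $2^{O(s)}$ pairs of a type and a line. Thus some assignment uses each type at most $s^4+4s^3$ times in each line.

*Completing the permutations.* Fix a type $h$. For each slot $(i,a)$ assigned to $h$, let $\sigma_h$ send an unused input in block $i$ to an unused output in block $a$. The blocks are long enough for this. At least $3bs^3\ge2B/s$ inputs remain, and equally many outputs.

Join a remaining input to a remaining output if their blocks do not form a slot. Each vertex misses at most $B/s$ vertices on the other side. This balanced bipartite graph has minimum degree at least half the size of a side, so it has a perfect matching by Hall's theorem. The matching completes $\sigma_h$ without visiting another slot. ∎

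We now construct the shattered set. Fix $H$, $B$ and $P$ from Lemma 5.3, and take $K$ large in terms of $\epsilon$.

*Feature groups.* Choose disjoint groups $G_1,\dots,G_{q_1}\subseteq\mathcal C$, where $G_i$ is indexed by the binary strings of length $\lfloor(1-\epsilon)\log(D_{\mathcal C}/i)\rfloor$. They fit because
$$\sum_{i\le q_1}(D_{\mathcal C}/i)^{1-\epsilon}\le D_{\mathcal C}/(\epsilon K^\epsilon)\le D_{\mathcal C}.$$
In the same way choose groups $G'_i$ outside $\mathcal C$, for $i\le\max_lr_l$, using $D_{\mathcal O}$.

For each $i\le q_l$, cluster $l$ selects one feature $d_{l,i}\in G_i$ and an integer threshold $\theta_{l,i}\in[-L,L]$. It gives that feature the weight $-\omega^{-\theta_{l,i}-1/2}$, where $\omega=(q_1+1)^2$. For each $i\le r_l$, it selects one feature of $G_i'$ and gives it weight 1. All other weights are zero and all intercepts are 1.

Our points have $x_d=\omega^{z_d}$ for $d\in\mathcal C$, with integer exponents $z_d$. Say that $l$ *covers* a point if $z_{d_{l,i}}\le\theta_{l,i}$ for all $i\le q_l$. Its score then lies in $(-1,0)$, and otherwise its score is below $-1$. Consequently, a point that vanishes outside $\mathcal C$ is positive exactly when some cluster covers it. Unless stated otherwise, a point vanishes outside $\mathcal C$ and has exponents $-L$, which impose no restriction. Setting $z_d=L+1$ *blocks* feature $d$: no cluster that selects $d$ covers the point.

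*Addresses.* Write $l-1=HX_l+h_l$ with $0\le h_l<H$, and regard $h_l$ as the type of cluster $l$. Reserve the first $\lceil\log H\rceil$ bits of the index of $d_{l,1}$ to encode $h_l$. Set
$$(\theta_{l,1},\theta_{l,2})=(X_l,-X_l),\qquad(\theta_{l,2\phi+1},\theta_{l,2\phi+2})=(Y_{l,\phi},-Y_{l,\phi})$$
for $1\le\phi\le\lfloor q_l/2\rfloor-1$. The integers $Y_{l,\phi}\in[0,L]$ are zero unless chosen below. If $q_l$ is odd, the last threshold is zero.

Through its exponents on $G_1$ and $G_2$, a point can require a covering cluster to have $X_l$ in any given subinterval of $[0,L]$. It can similarly restrict $Y_{l,\phi}$. By blocking features of $G_1$, it can also restrict $h_l$ to any given set.

*Points for the selection terms.* For each cluster $l$ and each unreserved bit of the index of each feature it selects, create a point that requires the address $(X_l,h_l)$.

* If the bit belongs to $G_i$, also block all features of $G_i$ in which that bit is 0. The point is positive exactly when the selected feature has bit 1.
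* If the bit belongs to $G'_i$, give the features of $G'_i$ the value $+1$ or $-1$ according as the bit is 1 or 0. Only $l$ covers the point, so it is assigned to $l$. Again it is positive exactly when the selected feature has bit 1.

The feature selections label these points arbitrarily, whatever the values $Y_{l,\phi}$. Their number is at least $1-\epsilon$ times the sum of the selection terms, minus $O_\epsilon(W)$.

*Points for the clustering terms.* Fix $\phi\le\lfloor q_1/2\rfloor-1$, and let $m_\phi=|\{l:q_l\ge2\phi+2\}|$. Put
$$J=\lfloor\log_B(\epsilon m_\phi/H)\rfloor,\qquad a=\lfloor m_\phi/(HB^J)\rfloor .$$
If $J<1$, create no points for this $\phi$. Otherwise $(1-\epsilon)m_\phi\le HaB^J\le m_\phi$. The clusters with $X_l<aB^J$ all have $l\le m_\phi$, so they possess the coordinate $Y_{l,\phi}$. For these clusters write
$$X_l=gB^J+\sum_{j=1}^J\xi_jB^{j-1},\qquad Y_{l,\phi}=\sum_{j=1}^J\zeta_jB^{J-j},$$
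with $0\le g<a$ and digits in $\{0,\dots,B-1\}$.

A *junction* of level $j$ is a value of $(g,\zeta_1,\dots,\zeta_{j-1},\xi_{j+1},\dots,\xi_J)$. For each junction and each item $p\in P$, create a point requiring these values, together with
$$\xi_j\in I_p,\qquad\zeta_j\in I_p',\qquad h_l\in\mathcal T_p .$$
These are interval conditions on $X_l$ and $Y_{l,\phi}$ and a condition on the type, so such a point exists. It is never covered by a cluster with $X_l\ge aB^J$.

Given any labels for these points, choose the digits $\zeta_j$ for $j=1,\dots,J$ in turn. We maintain the following invariant: before step $j$, each value of $(g,\zeta_1,\dots,\zeta_{j-1},\xi_j,\dots,\xi_J)$ belongs to exactly one cluster of each type. It holds for $j=1$.

At each junction of level $j$, take the permutations that Lemma 5.3 provides for its labels. Set $\zeta_j=\sigma_h(\xi_j)$ for its clusters of type $h$. Exactly the positive points of the junction are then covered, regardless of later digits. The invariant persists because each $\sigma_h$ is a permutation.

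The number of points created for $\phi$ is
$$JaB^{J-1}|P|\ge(1-\epsilon)^2m_\phi\log m_\phi-O_\epsilon(m_\phi).$$
The lower bound on the right also holds when no points are created, since then $m_\phi=O_\epsilon(1)$.

The labels of these points depend neither on the unreserved feature bits nor on $Y_{l,\phi'}$ for $\phi'\ne\phi$. Hence all the points constructed are shattered together. Finally, $\sum_\phi m_\phi\le W$ and
$$\sum_\phi m_\phi\log m_\phi\ge\sum_\phi\sum_{l\le m_\phi}\log l=\sum_l(\lfloor q_l/2\rfloor-1)\log l .$$
The shattered set has at least $(1-\epsilon)^2V-O_\epsilon(W)$ points. Since $W\le V/\log K$, replacing $\epsilon$ by $\epsilon/4$ and taking $K$ large completes the proof of Thm. 4.1. ∎

### Proof of Theorem 4.2

Take one of the classifiers just constructed. For each $l$, a point requiring only the address $(X_l,h_l)$ is covered by $l$ alone. Multiplying it by a factor greater than 1 gives a point $\mathbf p_l$, zero outside $\mathcal C$, at which $l$ has score $-1$ and all other clusters have smaller scores.

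For small $\gamma>0$ and large $\Lambda$, use the training samples
$$\mathbf x_l^\pm=\Lambda\mathbf p_l\pm\frac{\boldsymbol\beta^l}{\gamma\|\boldsymbol\beta^l\|^2},\qquad l=1,\dots,L,$$
and initially assign $\mathbf x_l^+$ to cluster $l$. The classifier $(\gamma\boldsymbol\beta^l,\gamma\Lambda)$ takes the values $\pm1$ at $\mathbf x_l^\pm$. For large $\Lambda$, its value at every other negative sample is below $-1$. Moreover,
$$\gamma\boldsymbol\beta^l=\nu_l(\mathbf x_l^+-\mathbf x_l^-),\qquad\nu_l=\gamma^2\|\boldsymbol\beta^l\|^2/2 .$$

Choose $\gamma$ so that $\nu_l<\min(\lambda^+,\lambda^-)$ and $\gamma\|\boldsymbol\beta^l\|_1<T^l$ for all $l$. The optimality conditions for (1) then hold with multiplier $\nu_l$ on $\mathbf x^\pm_l$ and zero on the other samples. The optimal weight vector is unique by strict convexity. The intercept is unique because $0<\nu_l<\lambda^\pm$ forces both margins to equal 1.

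For large $\Lambda$, cluster $l$ has the strictly highest score at $\mathbf x_l^+$. No sample moves, and ACC returns these classifiers. They label $\Lambda\mathbf x$ as the original classifiers label $\mathbf x$. There are finitely many labelings, so one choice of $\gamma$, followed by one choice of $\Lambda$, serves for all. The outputs of ACC therefore shatter the rescaled set. ∎

### Proof of Theorem 4.3

Take $K$ from Thm. 4.1 with $\epsilon=1/2$, rounded up to an integer. Given any profile, add unused features so that $D_{\mathcal C}$ and $D_{\mathcal O}$ are multiplied by $K$. This cannot lower the VC dimension, and it increases $V$ by $W\log K$. Hence $\operatorname{VC}(\mathcal H_{\mathbf q,\mathbf r})=O(V+W+L\log\log(4L))$ for every profile.

For a class of VC dimension $d$, the uniform deviation between test and training errors is $O(\sqrt{(d+\log(1/\delta))/N})$ with probability $1-\delta$ [12, Thm. 4.10]. There are at most $2^{W+2L}\le4^W$ profiles with a given $W$. Apply this bound to each with failure probability $\delta8^{-W}$. These probabilities sum to at most $\delta$, and the additional term $3W$ is absorbed in $\widetilde V$.

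For the converse, learning a class of VC dimension $d$ with $\alpha,\delta<1/64$ requires $\Omega(d/\alpha^2)$ samples [12, Thm. 5.2]. By Thm. 4.1, $d\ge V/2$. ∎

## 6 Conclusions

We determined the first-order VC dimension of joint clustering and classification with sparse local classifiers. It is the sum of a term for feature selection and a term for clustering, the latter depending on the rank of each cluster in the sparsity profile. The outputs of ACC attain this value, and the resulting sample complexity bound can be evaluated from the trained classifier.

The constant $K$ in our proof is large, and the shattered points have features of widely varying magnitudes. Smaller bounds may hold for features with few possible values. We also leave open the exact constant when clusters use fewer than two clustering features or a fixed fraction of all features. The additive term in Thm. 4.1 may be removable. It matters only when $\log L\ge D_{\mathcal C}^{\,\Omega(1)}$ and almost all clusters use at most three clustering features.
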